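\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1.}\ }
\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\fb}{\bar f}
\newcommand{\vb}{\overline{v}}
\newcommand{\wb}{\overline{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Fault-Tolerant Aggregation:\\ Linear Prediction Is Exact under\\ Moderate Loss or High Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mass-Distribution with Flow-Updating (MDFU) is a protocol for computing averages in networks that lose messages at random. Almeida et al.\ proved that its \emph{expected} estimates enter a band around the average, with a multiplicative overhead in time, if the loss rate $f$ is below a threshold that vanishes as the maximum degree grows. To remove the bias they proposed a heuristic, MDFU with Linear Prediction (MDFU-LP), supported by simulations.

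In this paper, we prove that MDFU-LP converges to the exact average, almost surely and in mean square. This holds on every connected network of at least three nodes if $f\le 1/4$, and for any $f<1$ if all degrees exceed a constant times $(1-f)^{-6}$. In both cases the time constant is at most $1/\gamma+O((1-f)^{-2})$, where $\gamma$ is the spectral gap of the loss-free protocol. Thus, the overhead on the time constant is additive and independent of the network. Some restriction is needed: on each such network MDFU-LP diverges in mean square, for some input, when $f$ is close enough to~$1$. We also determine the limit of the expected estimates of MDFU, and bound their convergence time, for every $f<1$.

\parhead{Keywords} Distributed averaging, Message loss, Flow-Updating, Convergence time.
\end{abstract}

\section{Introduction}

Suppose that each of the $n$ nodes of a network holds a number, and that all of them have to learn the average $\vb$ using only local information. In \defn{Mass-Distribution} (MD), every node repeatedly hands a fraction of its estimate to each neighbor. Over reliable links, the error shrinks by a factor $e$ about every $1/\gamma$ rounds, where $\gamma$ is the spectral gap of the matrix of fractions. We call this number of rounds the \defn{time constant}. Over unreliable links, a lost message destroys part of the sum, and the result is wrong.

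Almeida, Baquero, Farach-Colton, Jesus and Mosteiro~\cite{MDFU} addressed this problem with the protocol MDFU, whose messages carry the total amount handed over since startup. Let messages be lost independently with probability $f$, let $\Delta$ be the maximum degree and $\Phi$ the conductance, and let $r_c=2\ln(n/\xi)/\Phi^2$. Their main theorem~\cite[Theorem~2]{MDFU} assumes $f\le 1/\ln((2\Delta e)^3)$, which is always less than $1/5$. It states that after $r_c/(1-q)$ rounds the expected estimates lie in $[(1-\xi)(1-f)\vb,(1+\xi)\vb]$, where $q\ge 2f$ is a function of $f$ and $\Delta$. This guarantee concerns only expectations, leaves a bias, multiplies the time by an overhead, and tolerates less loss as degrees grow.

The same paper introduces MDFU-LP, which replaces a missing message by a linear extrapolation of the last two received. In simulations, the bias disappeared and moderate loss caused no visible slowdown. To our knowledge, no convergence proof for MDFU-LP has been given for any $f>0$. Extrapolation uses negative coefficients, so the execution is no longer a random walk of mass. Moreover, these coefficients depend on past losses, and are therefore correlated with the values they multiply.

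\parhead{Our results}
Our main result (Theorem~\ref{thm:main}) is about MDFU-LP exactly as defined in~\cite{MDFU}. The protocol sends one number per message, as MDFU does, and uses no knowledge of $n$, $\gamma$ or $f$. We show that there is an absolute constant $C_0$ with the following property. Let the network be connected with $n\ge3$, and suppose that either $f\le 1/4$ or all degrees are at least $C_0/(1-f)^6$. Then, for nonnegative inputs, with probability at least $1-\delta$, all estimates lie in $[(1-\xi)\vb,(1+\xi)\vb]$ in every round
\[
t\ \ge\ \Bigl(\frac1\gamma+\frac{C_0}{(1-f)^2}\Bigr)\ln\frac{Kn}{\xi\sqrt\delta},
\]
where $K$ depends only on $f$. So the guarantee holds for the estimates themselves, there is no bias, and the coefficient of $1/\gamma$ is~$1$. The range of $f$ contains that of~\cite{MDFU}, and it approaches $[0,1)$ as the minimum degree grows.

Two further results complement this one. For MDFU, on every connected network and for every $f<1$, we find the exact limit of the expected estimates, and we reduce the overhead $1/(1-q)$ to $(1+f)/(1-f)$ (Theorem~\ref{thm:mdfu}). For MDFU-LP, we show that on every connected network with $n\ge 3$ the second moment is unbounded, for some input, when $f$ is close enough to~$1$ (Theorem~\ref{thm:div}). We do not locate the exact threshold between convergence and divergence, and we have not optimized $C_0$.

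\parhead{Roadmap}
Section~\ref{sec:prelim} contains the model and related work. Section~\ref{sec:mdfu} analyzes MDFU. Section~\ref{sec:lp} proves the main theorem, and Section~\ref{sec:div} the divergence result.

\section{Preliminaries}\label{sec:prelim}

\parhead{Model}
We use the model of~\cite{MDFU}. The network is a static, connected, undirected graph on $n\ge2$ nodes. Node $i$ has neighbor set $N_i$, and $D_{ij}=\max\{|N_i|,|N_j|\}$. Each edge gives two directed \defn{links}. In each round $t=1,2,\dots$, one message is sent on each link, and then the nodes compute. Messages are lost independently with probability $f<1$, and the sender is not notified. We write $\fb=1-f$, and we let $\chi_{ji}(t)$ indicate that the message from $j$ to $i$ in round $t$ is received. The $\sigma$-field of the first $t$ rounds is $\F_t$.

For neighbors $i,j$ let $p_{ij}=1/(2D_{ij})$, and let $p_{ij}=0$ for all other pairs. Then $p_i=\sum_jp_{ij}\le1/2$. Define the symmetric matrices
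\[
W=(p_{ij}),\qquad D=\mathrm{diag}(p_i),\qquad L=D-W,\qquad P=I-L .
\]
The eigenvalues of $L$ lie in $[0,1]$, and the \defn{spectral gap} $\gamma$ is the smallest nonzero one. We let $d$ be the minimum of $D_{ij}$ over all edges. It is at least the minimum degree, and $d\ge2$ if $n\ge3$.

The conductance is $\Phi=\min_{0<|U|\le n/2}\sum_{i\in U,j\notin U}p_{ij}/|U|\le1/2$. A reversible chain of conductance $\phi$ has second eigenvalue at most $1-\phi^2/2$~\cite{SJ}. Applied to $2P-I$, this gives $\gamma\ge\Phi^2$.

\parhead{Problem}
Node $i$ has an input $v_i$ and, after round $t$, an \defn{estimate} $e_i(t)$ of $\vb=\sum_iv_i/n$, with $e(0)=v$. The norm $\|\cdot\|$ of a vector indexed by nodes is Euclidean. Statements about relative error assume that the inputs are nonnegative and not all zero, so that $\|v\|\le n\vb$. All other statements hold for arbitrary real inputs.

\parhead{Previous Work}
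Flow-Updating is due to Jesus, Baquero and Almeida~\cite{FU}. The work closest to ours is~\cite{MDFU}, which defines both protocols studied here.

Several other protocols reach the exact average under message loss. Ratio consensus with running sums~\cite{DHV,HVD} runs two cumulative iterations and outputs their quotient. Its first and second moments are studied in~\cite{DHV}, and exponential convergence of an asynchronous version is proved in~\cite{BCS}. Su~\cite{Su} bounds the convergence time of a variant when bursts of losses are bounded, and the bound is exponential in $n$. Gerencs\'er and Szemer\'edi~\cite{GS} identify the almost sure rate with a gap between Lyapunov exponents. Relaxed ADMM also converges linearly over lossy links~\cite{ADMM}. None of these results places the time constant within a network-independent additive term of the loss-free one.

Sukhavasi and Hassibi~\cite{SH} do compare with the loss-free execution, which they simulate using tree codes. Their bound has a multiplicative slowdown, and it needs a code whose reliability exponent exceeds $2\log(\Delta+1)$. Over reliable links, linear prediction tuned to the spectrum can make averaging faster than MD~\cite{OCR}. Our benchmark is the untuned iteration $P$, and we make no claim of optimality among all protocols.

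Our proofs borrow general tools from control theory: small-gain arguments~\cite{Zames}, storage functions~\cite{Willems}, and the splitting of a random channel into its mean and a fluctuation~\cite{Elia}. We also use Hoeffding's inequality and nets of the unit ball~\cite{Vershynin}.

\section{MDFU}\label{sec:mdfu}

Let $S_j(t)=\sum_{0\le s<t}e_j(s)$. In round $t$ of either protocol, node $j$ sends the cumulative flow $p_{ij}S_j(t)$ to each neighbor $i$. Node $i$ keeps a substitute $\hat S_{ji}(t)$ for $S_j(t)$ and computes
\begin{equation}\label{eq:protocol}
e_i(t)=v_i+\sum_{j}p_{ij}\bigl(\hat S_{ji}(t)-S_i(t)\bigr).
\end{equation}
By convention, the value $0$ is received on every link in rounds $-1$ and $0$. In MDFU, $\hat S_{ji}(t)=S_j(\tau)$, where $\tau\le t$ is the last round with a reception on $(j,i)$.

As in~\cite{MDFU,DHV}, we regard undelivered flow as waiting in a buffer. We then bound the variance lost in one step, a standard method for nonreversible chains~\cite{Fill}.

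\begin{theorem}\label{thm:mdfu}
Consider any connected network running MDFU, and any $0\le f<1$. Let
\[
\beta=\Bigl(1+\frac{f}{1-f}\cdot\frac1n\sum_ip_i\Bigr)^{-1}\ge\frac{1-f}{1-f/2},
\qquad t_0=\frac{1+f}{1-f}\Bigl(\frac1\gamma+4\Bigr).
\]
Then $\|\E e(t)-\beta\vb\one\|\le e^{-t/t_0}\|v\|$ for all $t$. In particular, for nonnegative inputs and $0<\xi<1$, we have $|\E e_i(t)-\beta\vb|\le\xi\vb$ for all $i$ and all $t\ge\frac{1+f}{1-f}\,r_c$.
\end{theorem}

\begin{proof}
The buffer $b_{ji}=S_j-\hat S_{ji}$ starts at $0$, and
\begin{align*}
b_{ji}(t+1)&=(1-\chi_{ji}(t+1))(b_{ji}(t)+e_j(t)),\\
e_i(t+1)&=(1-p_i)e_i(t)+\textstyle\sum_jp_{ij}\chi_{ji}(t+1)(b_{ji}(t)+e_j(t)).
\end{align*}
Put $\kappa=f/\fb$. Then $\E e=m$ and $\E b_{ji}=\kappa u_j$, where $(m,u)$ starts at $(v,0)$ and one round maps it to
\[
u'=fu+\fb m,\qquad m'=(I-D)m+Wu'.
\]
Give weight $1$ to $m_i$ and weight $\kappa p_i$ to $u_i$. The map fixes constant vectors and preserves the weighted mean, which is $\beta\vb$. Subtract this mean from all coordinates, and let $Q=\|m\|^2+\kappa\sum_ip_iu_i^2$. Initially $Q\le\|v\|^2$.

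For each $i$, consider the random variable that equals $m_i$ with probability $1-p_i$ and $u'_j$ with probability $p_{ij}$. Let $X^2$ be the sum of the variances of these variables, and let $Y^2=f\sum_ip_i(u_i-m_i)^2$. Expanding the squares gives $Q-Q'=X^2+Y^2$.

Let $Z$ be the distance from $m$ to the multiples of $\one$. If each $u'_j$ is replaced by $m_j$, the sum of the variances becomes $\|m\|^2-\|Pm\|^2\ge\gamma(2-\gamma)Z^2$. Since $u'-m=f(u-m)$, the triangle inequality gives
\[
\gamma(2-\gamma)Z^2\le(X+\sqrt f\,Y)^2\le(1+f)(X^2+Y^2).
\]
The weighted mean is zero, so centering at the plain mean of $m$ can only increase $Q$. Hence $Q\le Z^2+\kappa Z^2+2Y^2/\fb=(Z^2+2Y^2)/\fb$. It follows that $Q'\le(1-1/k)Q$, where
\[
k=\frac1{\fb}\Bigl(\frac{1+f}{\gamma(2-\gamma)}+2\Bigr).
\]
We have $1-1/k\le e^{-2/(2k-1)}$. Also $2k-1\le t_0$, because $2/(\gamma(2-\gamma))\le1/\gamma+1$. This proves the first claim. The second follows from $1/\gamma+4\le2/\Phi^2$. \qed
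\end{proof}

\section{MDFU with Linear Prediction}\label{sec:lp}

Let $\tau'<\tau\le t$ be the last two rounds with a reception on $(j,i)$. MDFU-LP~\cite[Algorithm~2]{MDFU} is the rule~\eqref{eq:protocol} with
\begin{equation}\label{eq:lp}
\hat S_{ji}(t)=S_j(\tau)+(t-\tau)\,\frac{S_j(\tau)-S_j(\tau')}{\tau-\tau'} .
\end{equation}
We view it as MD perturbed by the \defn{prediction error}
\[
\eta_i(t)=\sum_jp_{ij}\bigl(S_j(t)-\hat S_{ji}(t)\bigr).
\]
All processes vanish at negative times, and $\nabla x(t)=x(t)-x(t-1)$. Put $a=\nabla e$ and $g(t)=v-LS(t)$. Then $g(t)$ is determined before round $t$, and
\begin{equation}\label{eq:dyn}
e=g-\eta,\qquad g(t+1)=g(t)-Le(t)=Pg(t)+L\eta(t),\qquad g(0)=v.
\end{equation}

\parhead{A weighted norm}
Let $B_0\ge4$ be a large absolute constant, and set
\[
B=B_0/\fb^2,\qquad \nu=(1/\gamma+B)^{-1},\qquad\rho=1-\nu .
\]
Note that $1/\rho\le1+1/B\le e^{\fb/4}$. Fix a horizon $t_*$ and define
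\[
\tn{x}^2=\sum_{t=0}^{t_*}\rho^{-2t}\,\E\|x(t)\|^2 .
\]
These norms are finite for all processes below. Our goal is to bound $\tn\eta$ independently of $t_*$. In this section $C$ denotes absolute constants that do not depend on $B_0$.

For a vector $y$ indexed by links we use the norm $\|y\|^2=\sum_{(j,i)}2p_{ij}y_{ji}^2$. By Cauchy--Schwarz, the node vector $(\sum_jp_{ij}y_{ji})_i$ has norm at most $\|y\|/2$.

Let $J_{ji}(s,t)$ indicate that there is at most one reception on $(j,i)$ strictly between rounds $s$ and $t$. For $s\ge0$ it is independent of $\F_s$, and it is nonincreasing in $t$. A union bound and $f\le e^{-\fb}$ give
\[
\E J_{ji}(s,s+k)\le\pi_k:=e^2(k+1)e^{-\fb k},\qquad\text{so}\quad \rho^{-k}\sqrt{\pi_k}\le C\sqrt{k+1}\,e^{-\fb k/4}.
\]

\begin{lemma}\label{lem:kernel}
(i) We have $S_j(t)-\hat S_{ji}(t)=\sum_{0\le s<t}w_{ji}(s,t)a_j(s)$, where
\[
0\le w_{ji}(s,t)\le(t-s)J_{ji}(s,t+1).
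\]
The weight $w_{ji}(s,t)$ is determined by the last reception on $(j,i)$ up to round $s$ and the receptions on $(j,i)$ in $(s,t]$.

(ii) If $x$ is adapted and $|y_{ji}(t)|\le\sum_{k\ge0}\alpha_kJ_{ji}(t-k,t)|x_j(t-k)|$ with constants $\alpha_k\ge0$, then $\tn y\le\tn x\sum_k\alpha_k\rho^{-k}\sqrt{\pi_k}$.
\end{lemma}

\begin{proof}
Substitute $S_j(t)=\sum_s\max\{t-s,0\}\,a_j(s)$ in~\eqref{eq:lp}. The weight of $a_j(s)$ is $t-s$ if $s\ge\tau$, it is $(t-\tau)(s-\tau')/(\tau-\tau')$ if $\tau'<s<\tau$, and it is $0$ if $s\le\tau'$. This gives (i). For (ii), independence and $\sum_i2p_{ij}\le1$ give
\[
\E\sum_{(j,i)}2p_{ij}J_{ji}(s,s+k)x_j(s)^2\le\pi_k\,\E\|x(s)\|^2 .
\]
Now apply the triangle inequality to the sum over $k$. \qed
\end{proof}

Every nonzero eigenvalue $\mu$ of $L$ satisfies $1/\nu-1/\mu\ge B$. Therefore
\begin{equation}\label{eq:mu}
\mu-\nu\ge B\nu\mu,\qquad
\sum_{k\ge0}\frac{\mu(1-\mu)^k}{\rho^{k+1}}\le1+\frac1{B\mu},\qquad
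\sum_{k\ge0}\frac{\mu^2(1-\mu)^{2k}}{\rho^{2k+2}}\le4 .
\end{equation}
Indeed, the first sum is $\mu/(\mu-\nu)$, and the second is at most $2\mu^2/(\mu-\nu)$.

\begin{lemma}\label{lem:sup}
$\bigl(\E\max_{t\le t_*}\rho^{-2t}\|e(t)-\vb\one\|^2\bigr)^{1/2}\le\|v\|+3\tn\eta$.
\end{lemma}

\begin{proof}
By~\eqref{eq:dyn}, $e(t)-\vb\one=(P^tv-\vb\one)+\sum_{s<t}LP^{t-1-s}\eta(s)-\eta(t)$. The first term has norm at most $\rho^t\|v\|$. Apply Cauchy--Schwarz and the last bound of~\eqref{eq:mu} along each eigenvector of $L$. This bounds the norm of the second term by $2\rho^t(\sum_{s\le t_*}\rho^{-2s}\|\eta(s)\|^2)^{1/2}$. The norm of the third is at most half of this bound. \qed
\end{proof}

\subsection{Prediction Error for $f\le1/4$}

We begin with a single link, with reception indicators $\chi(t)$ and a scalar input process $x$. For $t\ge1$, let $\tau'<\tau$ be the last two receptions \emph{before} round $t$, and put
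\[
R=t-\tau,\qquad X=\sum_{\tau\le s<t}x(s),\qquad Y=\frac1{\tau-\tau'}\sum_{\tau'\le s<\tau}x(s).
\]
The \defn{residual} is $r[x](t)=X-RY$, with $r[x](0)=0$. It is the error that the predictor makes if the message of round $t$ is lost.

\begin{lemma}\label{lem:link}
Let $f\le1/4$. Suppose that each $\chi(t)$ is independent of the tuple formed by $x(0),\dots,x(t)$ and the earlier indicators. Then
\[
\sum_{t\le t_*}\E\, r[x](t)^2\le15(1-2f)\sum_{t\le t_*}\E\, x(t)^2 .
\]
\end{lemma}

\begin{proof}
Write $x=x(t)$. A reception takes the state $(X,Y,R)$ to $(x,X/R,1)$, and a loss takes it to $(X+x,Y,R+1)$. Let $c_R=(3R+4)/9$ and $h_R=(8R^2+7R+7)/5$, and define
\[
\Psi_R(X,Y)=6X^2-2(R+c_R)XY+h_RY^2 .
\]
This form is nonnegative, since $(R+c_R)^2\le4R^2\le6h_R$. We claim that
\begin{multline}\label{eq:storage}
\Psi_R(X,Y)+15(1-2f)x^2-(X-RY)^2\\
-\fb\,\Psi_1(x,X/R)-f\,\Psi_{R+1}(X+x,Y)\ \ge\ 0 .
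\end{multline}
The left side is affine in $f$, so it suffices to check the two endpoints.

For $f=0$ it equals
\[
9x^2+\frac{32}{9R}xX+\Bigl(5-\frac{22}{5R^2}\Bigr)X^2-2c_RXY+(h_R-R^2)Y^2 .
\]
The inequality $5c_R^2\le h_R-R^2$ holds, because it is equivalent to $18R^2-33R+167\ge0$. So the minimum over $x$ and $Y$ is at least $(5-\frac{22}5-\frac{256}{729}-\frac15)X^2\ge0$.

For $f=1/4$ the terms in $XY$ cancel, and the left side equals
\[
\frac32x^2-2\Bigl(\frac32-\frac4{3R}\Bigr)xX+2c_RxY+\Bigl(\frac72-\frac{33}{10R^2}\Bigr)X^2+\frac{4R^2+5R+6}{20}Y^2 .
\]
For $R\ge1$ we have
\[
\Bigl(\frac32-\frac4{3R}\Bigr)^2\le\frac9{14}\Bigl(\frac72-\frac{33}{10R^2}\Bigr),\qquad
c_R^2\le\frac67\cdot\frac{4R^2+5R+6}{20}.
\]
These are equivalent to $\frac{16}9+\frac{297}{140}\le4R$ and to $342R^2-465R+338\ge0$, respectively. So the minimum over $X$ and $Y$ is at least $(\frac32-\frac9{14}-\frac67)x^2=0$.

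Take expectations in~\eqref{eq:storage} and sum over $1\le t\le t_*$. The terms in $\Psi$ telescope, and the initial one is $6x(0)^2\le15(1-2f)x(0)^2$. \qed
\end{proof}

We now close the loop through the network. Slow eigenvectors need separate treatment, because $\rho$ is very close to $1-\gamma$.

\begin{lemma}\label{lem:small}
If $n\ge3$, $f\le1/4$ and $B_0$ is large enough, then $\tn\eta\le C\sqrt{B_0}\,\|v\|$.
\end{lemma}

\begin{proof}
For a vector process $x$, let $r[x]$ be the link vector whose entry $(j,i)$ is the residual of $x_j$ on that link. Put $r=r[e]$. Then $r(t)$ is $\F_{t-1}$-measurable and $\eta_i=\sum_jp_{ij}(1-\chi_{ji})r_{ji}$. Split $\eta=\eta^0+\eta^1$, where $\eta^0_i=f\sum_jp_{ij}r_{ji}$ is the conditional mean given the previous rounds. Links are independent and $p_{ij}\le1/4$, so
\begin{equation}\label{eq:eta}
\tn{\eta^0}\le\frac f2\tn r,\qquad\tn{\eta^1}^2\le\frac{f\fb}8\tn r^2,\qquad\tn\eta^2\le\frac{f(1+f)}8\tn r^2 .
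\end{equation}

Let $\sigma=B^{-1/2}$, and let $\Pi$ be the orthogonal projection on the eigenvectors of $L$ with eigenvalue at most $\sigma$. Put $\ell=\Pi g$, $h=g-\ell$ and $b=h-\eta$, so that $e=\ell+b$. By~\eqref{eq:dyn}, \eqref{eq:mu} and Young's convolution inequality, the components along an eigenvector with eigenvalue $\mu>0$ satisfy
\[
\tn{g_\mu}\le\Bigl(1+\frac1{B\mu}\Bigr)\tn{\eta_\mu}+\frac2\mu|v_\mu| .
\]
Also $\nabla\ell(0)=\Pi v$ and $\nabla\ell(t+1)=-L\Pi(g(t)-\eta(t))$. Hence
\begin{equation}\label{eq:split}
\tn h\le(1+\sigma)\tn\eta+2\|v\|/\sigma,\qquad\tn{\nabla\ell}\le C\sigma\tn\eta+C\|v\| .
\end{equation}
Since $h(t)-\eta^0(t)$ is determined before round $t$, we have $\tn b^2=\tn{h-\eta^0}^2+\tn{\eta^1}^2$. Moreover, for $f\le1/4$,
\[
\Bigl(\sqrt{\tfrac{f(1+f)}8}+\tfrac f2\Bigr)^2+\tfrac{f\fb}8=f\Bigl(\tfrac{1+f}4+\sqrt{\tfrac{f(1+f)}8}\Bigr)\le0.52f .
\]
So~\eqref{eq:eta} and~\eqref{eq:split} give
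\begin{equation}\label{eq:b}
\tn b\le\bigl(\sqrt{0.52f}+\sigma\bigr)\tn r+2\|v\|/\sigma .
\end{equation}

Next we bound $r=r[b]+r[\ell]$. A residual $r[x](t)$ is a linear combination of the values $x(s)$, $s<t$. By the proof of Lemma~\ref{lem:kernel}(i), it is also a linear combination of the values $\nabla x(s)$. In both forms the coefficients are at most $(t-s)J(s,t)$ in absolute value. The second form and Lemma~\ref{lem:kernel}(ii) give $\tn{r[\ell]}\le C\tn{\nabla\ell}$.

Let $\tilde b(t)=\rho^{-t}b(t)$. The value $\tilde b_j(t)$ depends only on $\F_{t-1}$ and on the messages \emph{entering} $j$ in round $t$. So Lemma~\ref{lem:link} applies to $\tilde b_j$ on each link leaving $j$. By the first form and $1-\rho^k\le k\nu$, the difference $r[b](t)-\rho^tr[\tilde b](t)$ is covered by Lemma~\ref{lem:kernel}(ii) with $\alpha_k=\nu k^2$. Thus
\[
\tn{r[b]}\le\bigl(\sqrt{15(1-2f)}+C\nu\bigr)\tn b .
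\]
Finally, $\nu\le\sigma$ and $15(1-2f)\cdot0.52f\le0.975$. Combining the bounds,
\[
\tn r\le\bigl(\sqrt{0.975}+C\sigma\bigr)\tn r+C\|v\|/\sigma .
\]
For large $B_0$ the coefficient of $\tn r$ on the right is at most $0.99$. The claim follows from~\eqref{eq:eta}. \qed
\end{proof}

\subsection{Prediction Error for $f<1$ and High Degree}

When $f$ is large, $\eta$ is no longer a small perturbation. We therefore solve the mean dynamics first, and treat only the fluctuation as a perturbation. Let $\wb_k$ be the expectation of $w(s,s+k)$ for a link whose losses are independent, with probability $f$, at all integer times. Define the \defn{fluctuation}
\[
\zeta(t)=\eta(t)-\sum_{k\ge1}\wb_kWa(t-k).
\]
The following lemma shows that the mean dynamics is stable on every network and for every loss rate.

\begin{lemma}\label{lem:mean}
For any $f<1$, if $B_0$ is large enough, then $\tn a\le C\fb^{-2}\|v\|+128\tn\zeta$.
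\end{lemma}

\begin{proof}
\emph{Step 1: generating functions.}
We identify a sequence $x$ with the series $\sum_tx(t)z^t$. By~\eqref{eq:dyn}, $(I-zP)e=v-(1-z)\eta$. Hence $a=a_0-G\eta$, where
\[
a_0=(1-z)(I-zP)^{-1}v,\qquad G=(1-z)^2(I-zP)^{-1}.
\]
The singularity at $z=1$ is removable, so $G$ is analytic on the closed disc $\Omega=\{|z|\le1/\rho\}$. By~\eqref{eq:mu}, $\tn{a_0}\le3\|v\|$. Put $\wb=\sum_k\wb_kz^k$ and $T=(I+\wb GW)^{-1}G$. Substituting $\eta=\wb Wa+\zeta$ gives
\begin{equation}\label{eq:closed}
a=(I-\wb\,TW)a_0-T\zeta .
\end{equation}
We will show that $T$ and $\wb$ are analytic on $\Omega$, and that $\|T\|\le128$ and $|\wb|\le C/\fb^2$ on its boundary. The lemma then follows from~\eqref{eq:closed} by Parseval's identity, applied with $a_0$ and $\zeta$ truncated at $t_*$.

On the stationary link, $A=t-\tau$ and $A'=\tau-\tau'$ are independent, with $\Pr(A=k)=\Pr(A'=k+1)=\fb f^k$ for $k\ge0$. Let $u=(1-fz)/\fb$. Summing the geometric and logarithmic series shows that the mean of the predictor~\eqref{eq:lp} is the filter
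\[
H(z)=\E\Bigl[z^A\Bigl(1+A\,\frac{1-z^{A'}}{A'}\Bigr)\Bigr]=\frac1u+\frac{z\ln u}{u^2}.
\]
As $S=za/(1-z)^2$, we get $\wb=z(1-H)/(1-z)^2$.

On $\Omega$ we have $\mathrm{Re}\,u\ge3/4$. On that half-plane, $1/u$ and $(\ln u)/u^2$ are bounded, together with their first two derivatives. So $|H|\le C$ and $|H''|\le C/\fb^2$ on $\Omega$. Since $H(1)=1$ and $H'(1)=0$,
\begin{equation}\label{eq:H}
|H'(z)|\le C|1-z|/\fb^2,\qquad|\wb(z)|\le C/\fb^2\qquad(z\in\Omega).
\end{equation}

\emph{Step 2: the unit circle.}
Define
\[
M(z)=(I-zP)(I+\wb GW)=z\bigl((z^{-1}-1)I+D-HW\bigr).
\]
We claim that
\begin{equation}\label{eq:circle}
\|M(z)y\|\ge\tfrac18|1-z|\,\|y\|\qquad\text{for }|z|=1,\ y\in\mathbb C^n .
\end{equation}
By conjugation, assume that $z=e^{-\mathrm i\omega}$ with $0<\omega\le\pi$. Then $u=1+(f/\fb)(1-z)$ has real part at least $1$ and argument $\vartheta\in[0,(\pi-\omega)/2]$. Thus
\[
|u|^2\,\mathrm{Im}\,H=-|u|\sin\vartheta+\vartheta\cos(2\vartheta+\omega)-\ln|u|\sin(2\vartheta+\omega)\le\vartheta-\tan\vartheta\le0 .
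\]
Also $|\ln u|\le|u-1|\le\sqrt{|u|^2-1}$. Writing $1/|u|=\cos\varphi$ with $0\le\varphi<\pi/2$, we obtain
\[
|H|\le\cos\varphi\,(1+\sin\varphi)<1.3,\qquad\mathrm{Re}\,H\ge\cos^2\varphi-\cos\varphi\sin\varphi>-0.21 .
\]
Let $\|y\|=1$, $\alpha=y^*Dy$ and $\alpha'=y^*Wy$. These numbers are real, and $|\alpha'|\le\alpha\le1/2$. Put $s=|1-z|$ and $m=e^{\mathrm i\omega}-1+\alpha-\alpha'H$. Since $\|My\|\ge|m|$, it suffices to show that $|m|\ge s/8$. There are three cases.
\begin{itemize}
\item Let $s\ge0.8$. We have $|e^{\mathrm i\omega}-1+\alpha|^2=\alpha^2+(1-\alpha)s^2$, so
\[
|m|\ge\sqrt{\alpha^2+s^2/2}-1.3\alpha\ge\sqrt{1/4+s^2/2}-0.65\ge s/8 .
\]
\item Let $s<0.8$ and $\alpha'\ge0$. Then $\mathrm{Im}\,m\ge\sin\omega\ge0.91s$.
\item Let $s<0.8$ and $\alpha'<0$. Then $\mathrm{Re}\,m\ge0.79|\alpha'|-0.4s$ and $\mathrm{Im}\,m\ge0.91s-1.3|\alpha'|$. Hence $1.53|m|\ge1.3\,\mathrm{Re}\,m+0.79\,\mathrm{Im}\,m\ge0.198s$.
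\end{itemize}
This proves~\eqref{eq:circle}.

\emph{Step 3: the boundary of $\Omega$.}
Let $z=z_0/\rho$ with $|z_0|=1$, and let $s=|1-z_0|$. We have $|z-z_0|\le2\nu$ and $\nu/\fb^2\le1/B_0$. So~\eqref{eq:H} gives $\|M(z)-M(z_0)\|\le C_1(\nu+s/B_0)$ for an absolute constant $C_1\ge1$. Take $B_0\ge32C_1$.

If $s\ge32C_1\nu$, this difference is at most $s/16$. By~\eqref{eq:circle}, $M(z)$ is then invertible, and $\|T\|=|1-z|^2\|M^{-1}\|\le(2s)^2\cdot16/s\le128$.

Otherwise $|1-z|\le C\nu$. For a nonzero eigenvalue $\mu$ of $L$, \eqref{eq:mu} gives $|1-z(1-\mu)|\ge\mu-\nu\ge B\nu^2$. Hence $\|G\|\le C/B$ and $\|\wb GW\|\le C/B_0$. For large $B_0$, the matrix $I+\wb GW$ is therefore invertible and $\|T\|\le1$.

\emph{Step 4: the interior of $\Omega$.}
Keep $B$ and $\rho$ fixed, and replace $f$ by any $f'\in[0,f]$ in the definition of $H$. All the bounds above remain valid. So $\det(I+\wb GW)$ is continuous in $(f',z)$, is analytic in $z\in\Omega$, and never vanishes on the boundary. For $f'=0$ it is identically $1$. By the argument principle it has no zero in $\Omega$ for $f'=f$. Thus $T$ is analytic on $\Omega$. \qed
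\end{proof}

The fluctuation at node $i$ is a sum over many independent links, so it should be small. The obstacle is that the values $a_j$ depend on earlier losses on these same links. We will use the fact that, during $N$ rounds, the links entering $i$ influence the other nodes only through fewer than $N$ real numbers, and do so linearly. Rare exceptions are handled by the following crude bound.

\begin{lemma}\label{lem:crude}
Let $N\ge1/\fb$ be an integer. There is an adapted process $a^*$ such that $|a_j(t)|\le a_j^*(s)$ whenever $s\le t\le s+N$, with $\tn{a^*}\le e^{CN}\tn a$ and $\|a^*(0)\|\le e^{CN}\|v\|$.
\end{lemma}

\begin{proof}
Absolute values and inequalities of vectors are taken entrywise. By~\eqref{eq:dyn}, $a(1)=-La(0)-\eta(1)$, and $a(t)=Pa(t-1)-\nabla^2\eta(t)$ for $t\ge2$. Define the adapted process
\[
y_i(s)=\sum_jp_{ij}\sum_{k=0}^s(k+N)J_{ji}(s-k,s)|a_j(s-k)| .
\]
By Lemma~\ref{lem:kernel}(ii), $\tn y\le CN^3\tn a$. Also $\|y(0)\|\le N\|v\|$. For $1\le m\le N$, Lemma~\ref{lem:kernel}(i) gives
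\[
|a(s+m)|\le(I+W)|a(s+m-1)|+4y(s)+4W\sum_{0<k<m}(m-k)|a(s+k)| .
\]
Let $x_0=|a(s)|$, and let $x_1,\dots,x_N$ solve this recurrence with equality. These vectors are $\F_s$-measurable and nondecreasing, and $|a(s+m)|\le x_m$. As $\|W\|\le1/2$, induction gives $\|x_m\|\le10^m(\|a(s)\|+\|y(s)\|)$. Take $a^*(s)=x_N$. \qed
\end{proof}

\begin{lemma}\label{lem:large}
There is an absolute constant $C_2$ such that, if $d\ge C_2/\fb^6$ and $B_0$ is large enough, then $\tn\eta\le(2/\fb)^{C/\fb}\|v\|$.
\end{lemma}

\begin{proof}
Let $N=\lceil N_0\fb^{-1}\ln(2/\fb)\rceil$ and $\theta=1/(4000N^2)$. Choose the absolute constant $N_0\ge2$ so large that
\begin{equation}\label{eq:N}
f^N\le\theta,\qquad\sum_{k>N}k\rho^{-k}\sqrt{\pi_k}\le C\fb^{-5/2}e^{-\fb N/8}\le10^{-3}.
\end{equation}
Then take $B_0$ so large that $\rho^{-N}\le2$. We have $\zeta(t)=\sum_{k=1}^tZ(t-k,k)$, where
\[
Z_i(s,k)=\sum_jp_{ij}\bigl(w_{ji}(s,s+k)-\wb_k\bigr)a_j(s).
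\]
By Lemma~\ref{lem:kernel}, the bound $\wb_k\le k\sqrt{\pi_k}$ and~\eqref{eq:N}, the terms with $k>N$ contribute at most $10^{-3}\tn a$ to $\tn\zeta$. By Lemma~\ref{lem:crude}, the terms with $k\le N$ and $s<N$ contribute at most $e^{CN}\|v\|$.

Now fix $k\le N$, $s\ge N$ and a node $i$. Let $\mathcal G$ be generated by $\F_{s-N}$ and by the losses, in all rounds, on the links that do not enter $i$. Given $\mathcal G$, the nodes other than $i$ run a fixed affine recurrence driven by $S_i$. The values of $S_i$ up to round $s-N+1$ are also fixed. So $(a_j(s))_{j\in N_i}$ is a fixed affine function of the $N-1$ numbers $S_i(s-N+2),\dots,S_i(s)$. It therefore lies in a $\mathcal G$-measurable linear subspace $U$ of dimension at most $N$.

Put $X_j=(w_{ji}(s,s+k)-\E[w_{ji}(s,s+k)\mid\mathcal G])/k$. Given $\mathcal G$, these variables are independent and centered, and each ranges over an interval of length at most $1$. Define
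\[
\|y\|_i^2=\sum_jp_{ij}y_j^2,\qquad\Theta=\max\Bigl\{\sum_jp_{ij}X_jy_j:\ y\in U,\ \|y\|_i\le1\Bigr\}\le1 .
\]
For fixed $y$ with $\|y\|_i\le1$ we have $\sum_jp_{ij}^2y_j^2\le1/(2d)$. By Hoeffding's inequality, $\sum_jp_{ij}X_jy_j$ exceeds $\theta/2$ with conditional probability at most $e^{-\theta^2d}$. The unit ball of $U$ has a $\frac12$-net of at most $5^N$ points, and $\Theta$ is at most twice the maximum over this net. Thus
\[
\Pr(\Theta>\theta\mid\mathcal G)\le5^Ne^{-\theta^2d}.
\]
If $(j,i)$ has a reception in $(s-N,s]$, then $w_{ji}(s,s+k)$ does not depend on the rounds up to $s-N$. Coupling with the stationary link gives $|\E[w_{ji}(s,s+k)\mid\mathcal G]-\wb_k|\le kf^N\le k\theta$. Consequently
\[
|Z_i(s,k)|\le2k\theta\|a(s)\|_i+k\,\one_{\{\Theta>\theta\}}\|a^*(s-N)\|_i .
\]
The last norm is $\mathcal G$-measurable, and $\sum_i\|x\|_i^2\le\|x\|^2$ for every $x$. So the terms with $k\le N$ and $s\ge N$ contribute to $\tn\zeta$ at most
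\[
\bigl(4N^2\theta+e^{CN-\theta^2d/2}\bigr)\tn a .
\]
This is at most $2\cdot10^{-3}\tn a$ once $d$ exceeds a large constant times $N^5$. That holds for a suitable $C_2$, because $N^5\le C/\fb^6$.

Altogether, $\tn\zeta\le0.003\tn a+e^{CN}\|v\|$. As $128\cdot0.003<1/2$, Lemma~\ref{lem:mean} gives $\tn a\le e^{CN}\|v\|$. Finally, $\tn\eta\le C\fb^{-5/2}\tn a$ by Lemma~\ref{lem:kernel}. \qed
\end{proof}

\subsection{Convergence Time}

The preceding lemmas give the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds. Consider any connected network of $n\ge3$ nodes running MDFU-LP with loss rate $f<1$, and suppose that
\[
f\le\tfrac14\qquad\text{or}\qquad d\ge C_0/(1-f)^6 .
\]
Let $t_1=1/\gamma+C_0/(1-f)^2$ and $K=(2/(1-f))^{C_0/(1-f)}$. Then
\begin{equation}\label{eq:main}
\E\Bigl[\,\sup_{t\ge0}\,e^{2t/t_1}\|e(t)-\vb\one\|^2\Bigr]\le K^2\|v\|^2 .
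\end{equation}
In particular, all estimates converge to $\vb$ almost surely and in mean square. For nonnegative inputs and $0<\xi,\delta<1$, with probability at least $1-\delta$,
\[
|e_i(t)-\vb|\le\xi\vb\qquad\text{for all $i$ and all }t\ge t_1\ln\frac{Kn}{\xi\sqrt\delta}.
\]
\end{theorem}

\begin{proof}
Fix $B_0$ large enough for Lemmas~\ref{lem:small} and~\ref{lem:large}, and take $C_0\ge\max\{B_0,C_2\}$ sufficiently large. One of these two lemmas applies, and it gives $\|v\|+3\tn\eta\le K\|v\|$ for every horizon $t_*$. Since $\rho\le e^{-1/t_1}$, Lemma~\ref{lem:sup} and monotone convergence give~\eqref{eq:main}. By Markov's inequality, with probability at least $1-\delta$ we have $\|e(t)-\vb\one\|\le e^{-t/t_1}K\|v\|/\sqrt\delta$ for all $t$. The last claim follows from $\|v\|\le n\vb$. \qed
\end{proof}

To compare with~\cite{MDFU}, take $\delta=1/n$ and suppose that $\sqrt n/\xi\ge K$. Since $\gamma\ge\Phi^2$, the convergence time is then at most $r_c+2C_0(1-f)^{-2}\ln(n/\xi)$. Here $r_c$ is the bound proved in~\cite{MDFU} for \emph{reliable} links.

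The remaining networks and loss rates can be handled by repetition, provided that the nodes know an upper bound on $f$. The overhead is then multiplicative, but it is still independent of the network.

\begin{corollary}
Let the network be connected with $n\ge3$, let the inputs be nonnegative, and let $f^k\le1/4$. If each message of MDFU-LP is sent in $k$ consecutive rounds before the nodes compute, then with probability at least $1-\delta$ all relative errors stay at most $\xi$ after $O\bigl(k\gamma^{-1}\ln(n/(\xi\delta))\bigr)$ rounds.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to blocks of $k$ rounds, whose loss rate is $f^k$. \qed
\end{proof}

\section{Divergence Under Extreme Message Loss}\label{sec:div}

By Lemma~\ref{lem:mean}, the mean dynamics is always stable. Nevertheless, \eqref{eq:main} cannot hold for all networks and all $f<1$. If two closely spaced messages straddle a jump of the cumulative flow, the receiver infers a very large slope, which it may then use for a long time.

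\begin{theorem}\label{thm:div}
For every connected network of $n\ge3$ nodes there are $f_0<1$ and an input $v\in\{0,1\}^n$ such that, for all $f_0<f<1$, MDFU-LP has $\sup_t\E\|e(t)\|^2=\infty$.
\end{theorem}

\begin{proof}
Fix a node $j$ and two of its neighbors. One of these neighbors has input $1$, and all other inputs are $0$. Let $T=\lceil1/\fb\rceil$ and assume that $f\ge1/2$. In this proof, constants depend only on the network. We first choose a small $\theta\in(0,1)$, and then take $T$ large. By~\eqref{eq:protocol}, every node $i$ satisfies
\begin{equation}\label{eq:S}
S_i(t+1)=(1-p_i)S_i(t)+v_i+\textstyle\sum_kp_{ik}\hat S_{ki}(t).
\end{equation}

Phase $q\ge0$ consists of the rounds in $(4qT,4(q+1)T]$. The two neighbors alternate as the \defn{source} $a$ and the \defn{target} $b$ of a phase, and the first source holds the input $1$. Call phase $q$ \defn{good} if exactly three messages are received in it:
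\[
j\to b\text{ in round }s_q-m_q,\quad a\to j\text{ in round }s_q,\quad j\to b\text{ in round }s_q+m_q',
\]
where $4qT+T<s_q\le4qT+2T$ and $1\le m_q,m'_q\le\theta T$. Each such pattern has probability at least $c'T^{-3}$, for a constant $c'>0$.

Along a sequence of good phases, let $M_q=|S_a(s_q)|$, where $a$ is the source of phase $q$, and let $M_{-1}=0$. By~\eqref{eq:S}, $M_0\ge1$. We show by induction that
\begin{equation}\label{eq:grow}
M_{q+1}\ge\frac{cT}{m_q+m_q'}M_q,\qquad c=p_{aj}p_{bj}/2 .
\end{equation}
Take $\theta\le c/2$. The induction hypothesis then gives $M_0\le\dots\le M_q$ and $M_{q-1}=O(\theta M_q)$.

On a link entering $j$, each reception comes at least $T$ rounds after the previous one, and it is used for at most $9T$ rounds. So before round $s_q$ the predictions at $j$ are $O(M_{q-1})$, and $S_j(t)=O(M_{q-1})$ for $t\le s_q$. In rounds $s_q$ to $s_q+m_q'$, we have $\hat S_{aj}=S_a(s_q)+O(\theta M_q)$ and $\hat S_{bj}=O(M_{q-1})$. By~\eqref{eq:S},
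\[
S_j(s_q+m'_q)-S_j(s_q-m_q)=p_{aj}S_a(s_q)\sum_{0\le k<m'_q}(1-p_j)^k+O(\theta M_q).
\]
So, for small $\theta$, the slope $y$ that $b$ computes in round $s_q+m_q'$ satisfies
\[
|y|\ge\frac{p_{aj}M_q}{2(m_q+m'_q)}\ge\frac{p_{aj}M_q}{4\theta T}.
\]
All values of $S_j$ up to that round are $O(M_q)$. Hence all earlier predictions at $b$ are $O(TM_q)$, and so is $S_b(s_q+m'_q)$. Node $b$ then receives nothing for the $l\ge2T$ rounds up to $s_{q+1}$. Solving~\eqref{eq:S} over these rounds, and using $T(1-p_b)^T=O(1)$, we obtain
\[
S_b(s_{q+1})=(p_{bj}/p_b)\,l\,y+O(|y|+M_q).
\]
For small $\theta$ and large $T$, the absolute value of this is at least $p_{bj}T|y|$. This proves~\eqref{eq:grow}.

Now sum over all patterns in which phases $0,\dots,q$ are good. Each $s_k$ has $T$ possible values, so
\[
\E\bigl[M_q^2\,;\text{ phases }0,\dots,q\text{ good}\bigr]\ \ge\ c'T^{-3}\Bigl(c'c^2\sum_{1\le m,m'\le\theta T}\frac1{(m+m')^2}\Bigr)^q .
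\]
The inner sum grows like $\ln(\theta T)$. For $f$ close enough to $1$, the right side therefore grows exponentially in $q$. But $M_q\le\sum_{t<4(q+1)T}\|e(t)\|$, so the left side would be $O(q^2T^2)$ if $\E\|e(t)\|^2$ were bounded. \qed
\end{proof}

Thus any degree threshold that guarantees~\eqref{eq:main} must tend to infinity as $f\to1$. The divergence is driven by rare events, and it leaves open whether MDFU-LP converges almost surely for every $f<1$.

\end{document}
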